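\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eop}{\hfill$\Box$}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}

\begin{document}

\title{What are in-house units worth to an encroaching supplier?\\
A Square-Root Law for Log-Concave, Log-Supermodular Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A supplier serves $n$ price-competing manufacturers, each with a fixed operating cost, and may run some of them in-house. We determine, up to universal constants, how much such ownership can be worth. Customers have unit demand and may have correlated valuations. We assume that ties have measure zero and that each demand is log-concave in its own price and log-supermodular, and we consider pure equilibria. Let $L$ bound the operating leverage of the centralized chain, the ratio of its gross margin to its net profit. With at most $k$ best-chosen in-house units, the supplier's worst-case share of the centralized profit is of order $(k+1)/n+1/\sqrt L$. The guarantee uses linear wholesale prices and holds in every pure equilibrium. The matching example withstands franchise fees, quantity discounts and price ceilings. At supplier-preferred equilibria, $k$ in-house units multiply the supplier's profit by at most a constant times $\min\{k,\sqrt\Lambda\}$, where $\Lambda$ is its own operating leverage. This order is attained, and the bound does not depend on the number of rivals. If lost customers fold back in fixed proportions, or if price floors are allowed, the worst-case share without in-house units is exactly $1/e$.
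\end{abstract}

\section{Introduction}

An encroaching supplier sells finished products through units of its own while it continues to sell material to independent manufacturers. This is a partial form of vertical integration, and the usual argument for it is that it removes a second mark-up \cite{spengler}. For one manufacturer with log-concave demand, removing that mark-up multiplies the supplier's profit by at most $e$.

Wadhwa and Kavitha \cite{wk} study encroachment with two further features: each production unit has its own loyal customers, and each pays an operating cost that it can avoid by shutting down. With two units and linear demand, they show that the supplier may want to hold the out-house unit \emph{at par}, that is, at zero net profit. They close by asking how the supplier's gains with and without an in-house unit compare.

We study that question for any number of manufacturers and a nonparametric class of demands. With many manufacturers, operating at par creates a new obstacle. A unit at par cannot afford to lose customers, yet its rivals may want to undercut it. Higher wholesale prices would deter the rivals, but would also push them below par. So the supplier may have to exclude manufacturers that the centralized supply chain (SC) would keep. An in-house unit causes no such trouble, because the supplier sets its price.

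We use a Stackelberg game with the supplier as leader. Customers maximize utility, ties are negligible, and demands are log-concave in own price and log-supermodular ({\bf A.1}--{\bf A.3} below). The findings, for pure equilibria, are as follows.
\begin{itemize}
\item[(i)] With at most $k$ best-chosen units in-house out of $n$, the worst-case share of the centralized profit is $\Theta\big((k+1)/n+1/\sqrt L\big)$, where $L$ bounds the operating leverage of the centralized SC (Theorem~\ref{thm:share}). This holds uniformly in $n$, $k$ and $L$. The main step is a guarantee that does not depend on $n$ or on any disparity in sizes and margins (Theorem~\ref{thm:main}).
\item[(ii)] At supplier-preferred equilibria, one in-house unit multiplies the supplier's profit by at most $2e$. For $k$ units the largest multiple is $\Theta(\min\{k,\sqrt\Lambda\})$, where $\Lambda$ bounds the supplier's own leverage (Theorem~\ref{thm:value}).
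\item[(iii)] The multiple is at most $e$, whatever the operating costs, if lost customers fold back in fixed proportions (at supplier-preferred equilibria) or if the supplier can impose price floors (Theorem~\ref{thm:e}). Franchise fees, quantity discounts and price ceilings do not improve the order in (i).
\end{itemize}
The constant in Theorem~\ref{thm:main} is large, and we have not optimized it.

\subsubsection*{Literature Survey}

The effect of a direct channel on double marginalization is studied in \cite{chiang,arya}. The closest papers to ours are \cite{wk} and its sequel \cite{wk2}, which adds the regimes in which one of the two units is closed. Both use linear demand. We keep their timing, operating costs and exit option. Their demand need not come from utility-maximizing customers, so it is not a special case of ours.

It has long been known that retail price competition can leave too few outlets able to cover their fixed costs, and that price floors can correct this \cite{gould,dixit,mw}. Payments from supplier to retailers are another instrument \cite{shaffer,mrv}. That literature asks which contracts reproduce integration. We ask how much is lost, over a whole class of demands, when those contracts are unavailable. Worst-case bounds for simple contracts are known for newsvendor chains \cite{pr} and for bilateral intermediation \cite{nyk}. We are not aware of an earlier bound in terms of operating leverage.

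Several of our tools are standard: the factor $e$ for a single log-concave demand (see, e.g., \cite{nyk}), monotone best responses and iterated dominance \cite{mr}, and random sampling followed by deletion \cite{as}. The main new estimate is Lemma~\ref{lem:loss}.

\section{Problem statement}

One supplier serves manufacturers $M_1,\dots,M_n$. It forms a coalition with the in-house units $M_j$, $j\in H$, and the other units are out-house. Retail prices $p_j$ and valuations are measured net of the per-unit procurement and production costs of $M_j$. Wholesale prices $q_j$ are measured net of the procurement cost. All prices lie in $[0,\infty]$. Here $p_j=\infty$ means that $M_j$ does not operate, and $q_j=\infty$ means that it is refused supply and cannot operate.

The coalition first quotes $p_j$ for $j\in H$ and $q_j$ for $j\notin H$. The out-house units observe these and choose their prices simultaneously.

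\medskip\noindent{\bf Market Response:}
Customers are described by a finite measure $\nu$ on valuation vectors $v\in\mathbb R^n$, and each buys at most one unit. If $M_j$ quotes $r$ and its rivals quote the prices in a vector $z$ (whose $j$th entry is ignored), its demand is
\[
D_j(r,z)=\nu\Big\{v:\ v_j-r\ge \max\big\{0,\max_{i\ne j}(v_i-z_i)\big\}\Big\}.
\]
Write $D_j(p)=D_j(p_j,p)$. Demand is nonincreasing and left-continuous in $r$, tends to $0$ as $r\to\infty$, and is nondecreasing in $z$. The measure $\nu$ specifies the loyal customer bases and where their members go when a price rises.

\medskip\noindent{\bf Utilities:}
Unit $M_j$ pays $O_j>0$ if it operates. An out-house unit earns $(p_j-q_j)D_j(p)-O_j$ if it operates and $0$ otherwise. As in \cite{wk}, an indifferent unit operates. The coalition earns
\[
\sum_{j\in H,\ p_j<\infty}\big(p_jD_j(p)-O_j\big)+\sum_{j\notin H,\ p_j<\infty}q_jD_j(p).
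\]
Any fixed cost of the supplier itself is treated as sunk. We assume the following throughout.
\begin{itemize}
\item[{\bf A.1}] (No ties.) $\nu\{v_i-v_j=a\}=0$ for all $i\neq j$ and $a\in\mathbb R$.
\item[{\bf A.2}] (Log-concavity.) $D_j(\cdot,z)$ is log-concave on $[0,\infty)$ for every $z\in[0,\infty]^n$.
\item[{\bf A.3}] (Log-supermodularity.) If $r'\le r$ and $z\le z'$, then $D_j(r,z)D_j(r',z')\le D_j(r',z)D_j(r,z')$.
\end{itemize}
By {\bf A.3}, the \emph{fraction} of its sales that a unit loses to its rivals' price cuts is nondecreasing in its own price. This is the usual condition for prices to be strategic complements \cite{mr}. The assumptions hold for multinomial logit demand and for independent valuations with log-concave densities \cite{quint}.

\medskip\noindent{\bf Worth and leverage:}
\emph{Equilibrium} always means a pure Nash equilibrium of the out-house units. The \emph{worth} $U_H$ is the supremum of the coalition's utility over its quotes and the resulting equilibria. Thus $U_\emptyset$ is the supplier's profit without in-house units. We say that the supplier \emph{secures} $u$ if, with $H=\emptyset$, there are wholesale prices for which an equilibrium exists and \emph{every} equilibrium gives it at least $u$. This implies $U_\emptyset\ge u$.

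The utility of the whole SC is $\Pi(p)=\sum_{j:p_j<\infty}(p_jD_j(p)-O_j)$. By {\bf A.2}, $\nu\{v_j\ge r\}$ decays at least exponentially in $r$. Together with Fatou's lemma, this makes $\Pi$ upper semicontinuous on $[0,\infty]^n$, so it has a maximum $U^*$. We assume $U^*>0$. Out-house utilities are nonnegative in equilibrium, so $U_H\le U^*$. The market has \emph{leverage at most $L$} if some maximizer $p$ of $\Pi$ satisfies
\[
\sum_{j:p_j<\infty}p_jD_j(p)\le L\,U^*.
\]

\subsection{Preliminary analysis and discussions}

\noindent{\bf Best response of $M_j$:}
Let $\pi_j(q,z)=\sup_{r\ge q}(r-q)D_j(r,z)$ be its best profit before the operating cost.

\begin{lemma}\label{lem:br}
Wherever $\pi_j(q,z)>0$, the supremum is attained at a unique price $b_j(q,z)>q$, which is nondecreasing in $(q,z)$. Moreover,
\[
D_j\big(b_j(q,z),z\big)\ge \frac{D_j(q,z)}{e}
\qquad\text{and}\qquad
\int_q^\infty D_j(r,z)\,dr\le e\,\pi_j(q,z).
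\]
\end{lemma}

\begin{lemma}\label{lem:impl}
Let $H=\emptyset$, and let the supplier serve exactly the set $S$, at prices $q_j$. Suppose $z\in[0,\infty]^n$ satisfies $\pi_j(q_j,z)\ge O_j$ and $b_j(q_j,z)\ge z_j$ for all $j\in S$. Then an equilibrium $p'\ge z$ exists. In every such equilibrium, each $j\in S$ operates and sells at least $D_j(q_j,z)/e$.
\end{lemma}

All proofs not given in the text are in Appendix A.

\medskip\noindent{\bf Choices of the supplier:}
Fix a target price vector $p$, for instance a centralized optimum. For $p_j<\infty$ put
\[
d_j(r)=D_j(r,p),\qquad x_j=d_j(p_j),\qquad R_j=p_jx_j,\qquad N_j=R_j-O_j .
\]
For a set $A$ of units, $R_A$ and $N_A$ denote the sums over $A$. The wholesale price $N_j/x_j$ puts $M_j$ at par at the target. A supplier without in-house units has three natural ways to approach the target.

\smallskip\noindent$\bullet$ {\bf [Serve one unit]}
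If $N_j>0$ and only $M_j$ is served, at $q_j=N_j/x_j$, it operates and sells at least $x_j/e$ by Lemma~\ref{lem:br}. Hence
\begin{equation}\label{eq:one}
\text{the supplier secures } N_j/e .
\end{equation}

\noindent$\bullet$ {\bf [Serve all units at par]}
By Lemma~\ref{lem:impl}, this earns at least $\sum_j N_j/e$ in some equilibrium, provided that no unit wants to go below its target price. That condition can fail.

\smallskip\noindent$\bullet$ {\bf [Serve a subset that can co-exist]}
The supplier accepts some undercutting, leaves each unit some slack, and excludes enough units for the others to survive. We analyze this choice next.

\section{Co-existence}

Fix $p$ and a nonempty set $A$ of units with $N_j>0$. Call $j\in A$ \emph{saturated} if $d_j(p_j/2)\le e^4x_j$, and \emph{expandable} otherwise. Denote the two classes by $A_1$ and $A_2$. They need different policies. In each subsection the relevant class is assumed nonempty.

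\subsection{Saturated units}

For $j\in A_1$ define
\[
w_j=\max_{0\le r\le p_j}\Big(r-\frac{O_j}{d_j(r)}\Big),
\]
and let $\rho_j$ be a maximizer, which exists by upper semicontinuity. Thus $w_j$ is the highest wholesale price that $M_j$ can bear at a retail price of at most $p_j$, when its rivals stay at the target. We have $N_j/x_j\le w_j<\rho_j\le p_j$. Put
\[
q_j=\frac{w_j}{2},\qquad r_j=\rho_j-\frac{w_j}{4},\qquad I_j=\int_{r_j}^{p_j}d_j(u)\,du .
\]
The supplier will quote $q_j$. We measure the losses of $M_j$ at the reference price $r_j\in(q_j,p_j)$.

\begin{lemma}\label{lem:single}
Let $j\in A_1$ and $z\le p$, and put $h=1-D_j(r_j,z)/d_j(r_j)$.
\begin{itemize}
\item[(a)] For $0\le r\le p_j$ we have $1-x_j/d_j(r)\le (p_j-r+w_j)/p_j$.
\item[(b)] If $h\le w_j/(4p_j)$, then $\pi_j(q_j,z)\ge O_j$ and $D_j(q_j,z)\ge\frac34 d_j(q_j)$.
\item[(c)] If $h\le 1/2$, then $\pi_j(q_j,z)>0$ and $b_j(q_j,z)\ge p_j-\sqrt{8p_j(w_j+hp_j)}$.
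\item[(d)] $d_j(r_j)-x_j\le 25\,I_j/p_j$.
\end{itemize}
\end{lemma}

Part (c) shows that price cuts of $M_i$ occur on the scale $g_i=\sqrt{p_iw_i}$. For $\ell=0,1,2,\dots$ define
\[
f_i^\ell=\max\{q_i,\ p_i-2^{\ell+2}g_i\},\qquad
y_i=\frac{x_i}{d_i(q_i)}\le 1,\qquad
W=\sum_{j\in A_1}w_jx_j,\qquad R=R_{A_1}.
\]
Note that $N_{A_1}\le W\le R$. Let $h_{ji}^\ell$ be the fraction of $d_j(r_j)$ that $M_j$ loses when $M_i$ alone lowers its price from $p_i$ to $f_i^\ell$.

\begin{lemma}\label{lem:loss}
For every $\ell\ge0$,
\[
\sum_{i,j\in A_1,\ i\ne j}R_j\,y_i\,h_{ji}^\ell\ \le\ 45\cdot2^\ell\sqrt{WR}.
\]
\end{lemma}

Counting the customers who switch does not suffice here, because a low-margin unit may take them from a high-margin one. For such pairs the proof uses the symmetry of cross-price effects. It bounds the loss of $M_j$ through the customers that $M_j$ could take from $M_i$.

\begin{lemma}\label{lem:sat}
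The supplier secures $W^{3/2}/(3840\,e\sqrt R)$.
\end{lemma}

\subsection{Expandable units}

Lemma~\ref{lem:single}(d) can fail for these units. On the other hand, they can cover their operating costs at much lower prices. The supplier quotes $p_j/8$ to a subset chosen by its contribution to customer surplus.

\begin{lemma}\label{lem:exp}
The supplier secures $R_{A_2}/(896\,e)$.
\end{lemma}

Combining the two classes gives the main estimate. Let $K=5376\,e<15000$.

\begin{theorem}\label{thm:main}
Assume {\bf A.1}--{\bf A.3}. For every price vector $p$ and every nonempty set $A$ of units with $N_j>0$, the supplier secures
\[
\frac{N_A}{K}\sqrt{\frac{N_A}{R_A}} .
\]
\end{theorem}

\noindent{\bf Proof:}
If $N_{A_2}\ge N_A/6$, use Lemma~\ref{lem:exp} with $R_{A_2}\ge N_{A_2}$ and $N_A\le R_A$. Otherwise $W\ge 5N_A/6$ and $R\le R_A$. Since $(5/6)^{3/2}>3/4$, Lemma~\ref{lem:sat} gives the claim with $5120\,e$ in place of $K$. \eop

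\medskip\noindent{\bf Remarks:}
The square root has an informal explanation. A unit whose net profit is a fraction $1/L$ of its gross margin can afford to lose about $1/L$ of its sales. Log-concavity limits relative price cuts to order $1/\sqrt L$. If a fraction $\theta$ of the units is served, a typical unit loses about $\theta/\sqrt L$ of its sales. So a fraction of order $1/\sqrt L$ can co-exist.

\section{Comparison Analysis}

We first compare partial integration with the centralized SC. For the negative result we allow more than linear prices. A \emph{discount contract} consists of an optional retail price ceiling and a payment $\tau_j(x)$, net of procurement cost, due when $M_j$ operates and sells $x$. We require $\tau_j(0)\ge0$ and that $\tau_j(x)/x$ be nonincreasing for $x>0$. This covers linear prices, nonnegative franchise fees and quantity discounts.

\begin{theorem}\label{thm:share}
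Let $0\le k\le n$ and $L>1$.
\begin{itemize}
\item[(i)] In every market satisfying {\bf A.1}--{\bf A.3} with leverage at most $L$,
\[
\max_{|H|\le k}\frac{U_H}{U^*}\ \ge\ \max\Big\{\frac kn,\ \frac1{en},\ \frac1{K\sqrt L}\Big\}\ \ge\ \frac1{3K}\Big(\frac{k+1}{n}+\frac1{\sqrt L}\Big).
\]
Suitable quotes achieve this share in every equilibrium.
\item[(ii)] There is a market with $n$ units, satisfying {\bf A.1}--{\bf A.3} and with leverage at most $L$, in which
\[
\max_{|H|\le k}\frac{U_H}{U^*}\ \le\ 40\Big(\frac{k+1}{n}+\frac1{\sqrt L}\Big),
\]
even if the coalition may use discount contracts.
\end{itemize}
\end{theorem}

Next we compare the supplier's gains with and without in-house units. The bound involves neither the number of out-house units nor their operating costs.

\begin{theorem}\label{thm:value}
Let $k\ge1$ and $\Lambda>1$.
\begin{itemize}
\item[(i)] Assume {\bf A.1}--{\bf A.3}. Suppose a coalition with $k$ in-house units earns $U>0$ in some equilibrium, while paying operating costs of at most $(\Lambda-1)U$. Then
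\[
U\ \le\ \min\big\{e(k+1),\ 2K\sqrt\Lambda\big\}\;U_\emptyset .
\]
\item[(ii)] There are a market and a coalition as in (i) with $U\ge\frac1{40}\min\{k,\sqrt\Lambda\}\,U_\emptyset$.
\end{itemize}
\end{theorem}

So a large gain from encroachment requires both many in-house units and high operating leverage. The last theorem gives two further requirements.

In \cite{wk}, a fixed fraction of the customers that one unit loses through its price fold back to the other. In the same spirit, say that \emph{fold-back is proportional} if, for each $j$ and each choice of the other prices, there are constants $\delta_{ji}\ge0$ such that $D_i(p)+\delta_{ji}D_j(p)$ does not depend on $p_j\in[0,\infty]$, for all $i\ne j$. Multinomial logit demand has this property.

\begin{theorem}\label{thm:e}
Assume {\bf A.1}--{\bf A.3}, with arbitrary operating costs.
\begin{itemize}
\item[(i)] If fold-back is proportional, then $U_\emptyset\ge U^*/e$.
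\item[(ii)] If the supplier may impose retail price floors, it secures $U^*/e$.
\end{itemize}
In both parts the constant $1/e$ is best possible.
\end{theorem}

\section{A Worst-Case Market}

Let $0<\varepsilon\le1/20$ and $n\ge2/\varepsilon$. Put $\sigma=1+4\varepsilon$ and $\lambda=\sigma/n$. The customers have total mass $n$. Each draws independent exponential variables $u_1,\dots,u_n$ of rate $\lambda$. Valuations and operating costs are
\[
v_j=1-\big(u_j-\min_i u_i\big),\qquad O_j=1-\varepsilon^2 .
\]
Each manufacturer thus has a loyal base of mass one. As in \cite{narasimhan}, these customers share a reservation price. Here they will also switch for a large enough discount.

\begin{lemma}\label{lem:ex}
This market satisfies {\bf A.1}--{\bf A.3}. It is optimal for the centralized SC to operate all units at price $1$, so $U^*=n\varepsilon^2$ and the leverage is at most $\varepsilon^{-2}$. For any $H$, any discount contracts and any equilibrium, the coalition earns at most
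\[
\max\{2|H|/n,\ 20\varepsilon\}\,U^*.
\]
If it earns a positive amount, fewer than $\max\{2|H|,\,6\varepsilon n\}$ units make sales.
\end{lemma}

For example, take $n=1000$ and $\varepsilon=0.01$. The centralized SC runs all $1000$ units. A supplier with at most $30$ in-house units can make a profit only if fewer than $60$ units sell, and it never earns more than a fifth of $U^*$. The loss does not come from prices that are too high: the proof shows that every operating out-house unit quotes less than the centralized price.

\section{Conclusions}

Under {\bf A.1}--{\bf A.3}, the largest possible gain from in-house units is determined, up to constants, by their number and by operating leverage. Double marginalization accounts for a factor of at most $e$, since that is all that remains once price floors prevent undercutting. Any larger gain arises because independent units undercut one another, and this gain can grow like the square root of the leverage but no faster.

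Several questions remain. What is the best constant in Theorem~\ref{thm:main}? Does the square-root law hold without {\bf A.3}? Is the gain bounded by a constant when the joint density of valuations is log-concave?

\section{Appendix A}

We will use the customer surplus
\[
V(z)=\int\max\big\{0,\max_i(v_i-z_i)\big\}\,d\nu .
\]
It is convex, and it is finite because the valuations have exponential upper tails. With $Y=\max\{0,\max_{i\ne j}(v_i-z_i)\}$, the integrand equals $Y+(v_j-Y-z_j)^+$. Hence
\begin{equation}\label{eq:V}
\text{lowering $z_j$ from $a'$ to $a$ increases $V$ by }\int_a^{a'}D_j(u,z)\,du .
\end{equation}

\pf{Lemma~\ref{lem:br}}
Write $d=D_j(\cdot,z)$. On $[q,\infty)$ the function $(r-q)d(r)$ is upper semicontinuous, tends to $0$, and is strictly log-concave where positive. So it has a unique maximizer $b>q$.

For $r>q$, the concave function $\ln d(r)$ lies below the differentiable function $\ln\pi_j(q,z)-\ln(r-q)$, and the two agree at $b$. Therefore $\ln d$ lies below the tangent of that function at $b$:
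\[
d(r)\le d(b)\exp\Big(-\frac{r-b}{b-q}\Big)\qquad(r\ge q).
\]
Setting $r=q$ gives the first inequality, and integrating gives the second.

Let $(q,z)\le(q',z')$ have best responses $b$ and $b'$, and suppose $b'<b$. By uniqueness,
\[
(b-q)D_j(b,z)>(b'-q)D_j(b',z),\qquad (b'-q')D_j(b',z')>(b-q')D_j(b,z'),
\]
and all four terms are positive. Also $(b-q)(b'-q')\le(b'-q)(b-q')$. Multiplying the two displayed inequalities now contradicts {\bf A.3}. \eop

\pf{Lemma~\ref{lem:impl}}
Set $p'_j=\infty$ for $j\notin S$. If $p'\ge z$ and $j\in S$, then $\pi_j(q_j,p')\ge O_j$. So $M_j$ responds by operating at the price $b_j(q_j,p')\ge b_j(q_j,z)\ge z_j$. The best responses thus define a nondecreasing map of the complete lattice $\prod_{j\in S}[z_j,\infty]$ into itself. Every such map has a fixed point \cite{tarski}, and a fixed point is an equilibrium. In any equilibrium $p'\ge z$, Lemma~\ref{lem:br} shows that $M_j$ sells at least $D_j(q_j,p')/e\ge D_j(q_j,z)/e$. \eop

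\pf{Lemma~\ref{lem:single}}
(a) The definition of $w_j$ gives $(r-w_j)d_j(r)\le O_j\le p_jx_j$. Divide by $p_jd_j(r)$ and rearrange.

(b) We have
\begin{equation}\label{eq:slack}
r_j-q_j-\frac{w_j}4=\rho_j-w_j=\frac{O_j}{d_j(\rho_j)}\ge\frac{O_j}{d_j(r_j)} .
\end{equation}
Since $(r_j-q_j)h\le p_jh\le w_j/4$, it follows that $(r_j-q_j)(1-h)d_j(r_j)\ge O_j$. This is the first claim. By {\bf A.3} and $q_j<r_j$, we have $D_j(q_j,z)/d_j(q_j)\ge1-h\ge3/4$.

(c) By \eqref{eq:slack}, $\pi_j(q_j,z)\ge(1-h)O_j>0$. Let $b=b_j(q_j,z)$. We may assume $b<p_j$. Since $z\le p$, we have $b\,d_j(b)\ge\pi_j(q_j,z)\ge(1-h)O_j$. Also $p_jd_j(p_j)\ge O_j$. At the midpoint $m=(b+p_j)/2$, the definition of $w_j$ and {\bf A.2} give
\[
m-w_j\le\frac{O_j}{d_j(m)}\le\frac{O_j}{\sqrt{d_j(b)d_j(p_j)}}\le\sqrt{\frac{bp_j}{1-h}}\le\sqrt{bp_j}+hp_j .
\]
The last step uses $(1-h)^{-1/2}\le1+h$ for $0\le h\le1/2$. Thus $(\sqrt{p_j}-\sqrt b)^2\le2(w_j+hp_j)$. Finally, $p_j-b\le2\sqrt{p_j}\,(\sqrt{p_j}-\sqrt b)$.

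(d) Let $s=p_j-r_j\ge w_j/4$ and $E=d_j(r_j)/x_j$. We may assume $E>1$. On $[r_j,p_j]$ the function $d_j$ lies above the exponential function with the same endpoint values. Hence $I_j\ge s\,x_j(E-1)/\ln E$, and it suffices to show $\ln E\le25s/p_j$.

The function $u\mapsto\ln(d_j(p_j-u)/x_j)$ is concave and nondecreasing. It vanishes at $0$ and is at most $4$ at $p_j/2$. If $s\ge p_j/2$, this gives $\ln E\le8s/p_j$. If $s<p_j/2$, it gives $\ln E\le4$, and then $1+\ln E\le E$ and part (a) yield
\[
\ln E\le(1+\ln E)\Big(1-\frac1E\Big)\le5\,\frac{s+w_j}{p_j}\le\frac{25s}{p_j}.
\]
\eop

\pf{Lemma~\ref{lem:loss}}
All indices range over $A_1$. For $a\le p_j$ and $c\le p_i$, let $\Delta_{ji}(a,c)$ be the sales that $M_j$, quoting $a$, loses when $M_i$ lowers its price from $p_i$ to $c$. All other prices stay at the target. We use three facts.

First, the customers lost in this way move to $M_i$. By {\bf A.1}, the customer sets of different units at $p$ are disjoint up to null sets. So
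\begin{equation}\label{eq:count}
\sum_{j\ne i}\Delta_{ji}(p_j,c)\le d_i(c)-x_i .
\end{equation}
Second, by {\bf A.3}, $\Delta_{ji}(a,c)/d_j(a)$ is nondecreasing in $a$. Third,
\begin{equation}\label{eq:sym}
\int_a^{p_j}\Delta_{ji}(u,c)\,du=\int_c^{p_i}\Delta_{ij}(u,a)\,du .
\end{equation}
To see this, view $V$ as a function of the prices of $M_j$ and $M_i$. By \eqref{eq:V}, both sides equal $V(a,p_i)+V(p_j,c)-V(a,c)-V(p_j,p_i)$.

Write $f_i=f_i^\ell$, so that $h_{ji}^\ell=\Delta_{ji}(r_j,f_i)/d_j(r_j)$. Since $f_i\ge q_i$, we have $y_id_i(f_i)\le x_i$. The second fact gives
\begin{equation}\label{eq:b1}
R_jh_{ji}^\ell\le p_j\,\Delta_{ji}(p_j,f_i).
\end{equation}
Applying the second fact on both sides of \eqref{eq:sym} gives
\[
h_{ji}^\ell I_j\le\int_{r_j}^{p_j}\Delta_{ji}(u,f_i)\,du=\int_{f_i}^{p_i}\Delta_{ij}(u,r_j)\,du\le(p_i-f_i)\,d_i(f_i)\,\frac{\Delta_{ij}(p_i,r_j)}{x_i},
\]
and therefore
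\begin{equation}\label{eq:b2}
y_ih_{ji}^\ell\le2^{\ell+2}g_i\,\Delta_{ij}(p_i,r_j)/I_j .
\end{equation}

Put $\gamma=\frac15\sqrt{W/R}$ and split the pairs into two groups.

\emph{Pairs with $g_i\ge\gamma p_j$.} Fix $i$ and sum over these $j$. By \eqref{eq:b1}, \eqref{eq:count}, Lemma~\ref{lem:single}(a) and $w_i\le g_i$,
\[
\sum_jR_jy_ih_{ji}^\ell\le\frac{g_i}{\gamma}\,y_i\big(d_i(f_i)-x_i\big)\le\frac{g_ix_i}{\gamma}\cdot\frac{2^{\ell+2}g_i+w_i}{p_i}\le\frac{5\cdot2^\ell\,w_ix_i}{\gamma}.
\]

\emph{Pairs with $g_i<\gamma p_j$.} Fix $j$ and sum over these $i$. By \eqref{eq:b2}, \eqref{eq:count} with the roles exchanged, and Lemma~\ref{lem:single}(d),
\[
\sum_iR_jy_ih_{ji}^\ell\le2^{\ell+2}\gamma\,p_jR_j\,\frac{d_j(r_j)-x_j}{I_j}\le100\cdot2^\ell\gamma R_j .
\]
The total is at most $2^\ell(5W/\gamma+100\gamma R)=45\cdot2^\ell\sqrt{WR}$. \eop

\pf{Lemma~\ref{lem:sat}}
\emph{Choosing the units.} Let $\theta=\sqrt{W/R}/720\le1$. Form a random set $T$ by including each $i\in A_1$ independently with probability $\theta y_i$. Define
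\[
Z_j=\sum_{\ell\ge0}4^{-\ell}\sum_{i\in T\setminus\{j\}}h_{ji}^\ell,
\qquad
S=\Big\{j\in T:\ Z_j\le\frac{w_j}{4p_j}\Big\}.
\]
Lemma~\ref{lem:loss} gives $\sum_jR_j\,\mathbb EZ_j\le90\,\theta\sqrt{WR}=W/8$. The variable $Z_j$ is independent of the event $j\in T$. By Markov's inequality,
\[
\mathbb E\sum_{j\in S}w_jd_j(q_j)\ \ge\ \theta\sum_{j\in A_1}w_jx_j\Big(1-\frac{4p_j\,\mathbb EZ_j}{w_j}\Big)\ \ge\ \frac{\theta W}2 .
\]
Fix an outcome with $\sum_{j\in S}w_jd_j(q_j)\ge\theta W/2$. The supplier serves exactly $S$, at the prices $q_j=w_j/2$.

Let $z^\ell$ equal $f_i^\ell$ for $i\in S$ and $p_i$ otherwise. Consider a customer whom $M_j$, quoting $r_j$, loses when its rivals move from $p$ to $z^\ell$. She strictly prefers some $M_i$, $i\in S$, at the price $f_i^\ell$, so she is also lost when $M_i$ alone cuts its price. Hence, for $j\in S$,
\begin{equation}\label{eq:harm}
h_j^\ell:=1-\frac{D_j(r_j,z^\ell)}{d_j(r_j)}\le\sum_{i\in S\setminus\{j\}}h_{ji}^\ell\le4^\ell Z_j\le4^{\ell-1}\frac{w_j}{p_j}.
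\end{equation}

\emph{Every equilibrium $p'$ satisfies $p'\ge z^0$.} An operating unit quotes more than its wholesale price, and any other unit has price $\infty$. For large $\ell$ we have $f_j^\ell=q_j$ for all $j\in S$, so $p'\ge z^\ell$. It remains to show that $p'\ge z^\ell$ implies $p'\ge z^{\ell-1}$ when $\ell\ge1$.

Take an operating $j\in S$. If $2^{\ell+1}g_j\ge p_j$, then $f_j^{\ell-1}=q_j\le p'_j$. Otherwise \eqref{eq:harm} gives $h_j^\ell<1/16$. Lemma~\ref{lem:br} and Lemma~\ref{lem:single}(c) then give
\[
p'_j=b_j(q_j,p')\ge b_j(q_j,z^\ell)\ge p_j-g_j\sqrt{8(1+4^{\ell-1})}\ge p_j-2^{\ell+1}g_j .
\]
So $p'_j\ge f_j^{\ell-1}$ in both cases.

\emph{Existence and revenue.} For $j\in S$ we have $h_j^0\le w_j/(4p_j)$. Parts (b) and (c) of Lemma~\ref{lem:single} give $\pi_j(q_j,z^0)\ge O_j$ and $b_j(q_j,z^0)\ge\max\{q_j,p_j-\sqrt{10}\,g_j\}\ge f_j^0$. So Lemma~\ref{lem:impl} applies with $z=z^0$. An equilibrium exists, and in each one the supplier earns at least
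\[
\sum_{j\in S}\frac{w_j}2\cdot\frac{3\,d_j(q_j)}{4e}\ \ge\ \frac{3\,\theta W}{16e}=\frac{W^{3/2}}{3840\,e\sqrt R}.
\]
\eop

\pf{Lemma~\ref{lem:exp}}
For $B\subseteq A_2$ and $\alpha\in[0,1]$, let $p^{B,\alpha}$ equal $\alpha p_j$ for $j\in B$ and $p_j$ otherwise. Put $G_B(\alpha)=V(p^{B,\alpha})$, which is convex in $\alpha$. Among subsets $B$ of $A_2$, let $S$ maximize $G_B(1/8)-eR_B$, and let $T$ maximize $G_B(1/4)-eR_B$.

The supplier serves exactly $S$, at $q_j=p_j/8$. Put $z=p^{S,1/8}$. For $j\in S$, comparing $S$ with $S\setminus\{j\}$ and using \eqref{eq:V} gives $\int_{q_j}^{p_j}D_j(u,z)\,du\ge eR_j$. By Lemma~\ref{lem:br}, $\pi_j(q_j,z)\ge R_j>O_j$ and $b_j(q_j,z)>q_j=z_j$. Every equilibrium is at least $z$, because no operating unit quotes below its wholesale price. By Lemma~\ref{lem:impl}, the supplier secures $X/e$, where $X=\sum_{j\in S}(p_j/8)D_j(z)$.

We have
\begin{equation}\label{eq:chain}
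X\ \ge\ G_S(\tfrac18)-G_S(\tfrac14)\ \ge\ G_T(\tfrac18)-G_T(\tfrac14)\ \ge\ \tfrac17\big(G_T(\tfrac18)-V(p)\big).
\end{equation}
The first inequality holds because each customer can keep her choice when prices rise. The second is the sum of the optimality inequalities for $S$ and $T$. The third follows from convexity and $G_T(1)=V(p)$.

We claim that, for each $j\in A_2$, at least half of the customers of $M_j$ at $p$ gain at least $p_j/64$ when prices fall to $p^{T,1/8}$. This is clear for $j\in T$.

For $j\notin T$, let $T'=\{i\in T:p_i\ge p_j/8\}$. Suppose that $D_j(p_j,p^{T',1/4})>x_j/2$. By {\bf A.3},
\[
D_j(p_j/2,\,p^{T',1/4})\ge d_j(p_j/2)/2>e^4x_j/2 .
\]
Passing from $p^{T',1/4}$ to $p^{T,1/4}$ lowers each price by less than $p_j/8$. Hence $D_j(3p_j/8,\,p^{T,1/4})>e^4x_j/2$. By \eqref{eq:V}, adding $j$ to $T$ would raise $G_T(1/4)$ by at least
\[
\int_{p_j/4}^{3p_j/8}D_j(u,p^{T,1/4})\,du\ \ge\ \frac{e^4R_j}{16}>eR_j,
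\]
which contradicts the choice of $T$. So at least half of the customers of $M_j$ prefer some $M_i$, $i\in T'$, at the price $p_i/4$. At the price $p_i/8$ they gain at least $p_i/8\ge p_j/64$. This proves the claim.

No customer loses when prices fall, and the customer sets at $p$ are disjoint up to null sets. Thus $G_T(1/8)-V(p)\ge R_{A_2}/128$, and \eqref{eq:chain} gives $X\ge R_{A_2}/896$. \eop

\pf{Lemma~\ref{lem:ex}}
\emph{Demand.} Assumption {\bf A.1} holds because $v_i-v_j=u_j-u_i$ has a density. A unit with $p_j>1$ sells nothing. Put $\hat p_i=\min\{p_i,1\}$. If $p_j\le1$, a customer buys from $M_j$ exactly when $p_j+u_j\le\hat p_i+u_i$ for all $i\ne j$. Conditioning on $u_j$ gives
\begin{equation}\label{eq:exD}
D_j(p)=\sigma\int_{p_j}^\infty\Gamma(y)\,dy,\qquad
\Gamma(y)=\exp\Big(-\lambda\sum_{i=1}^n(y-\hat p_i)^+\Big).
\end{equation}
For $y\ge p_j$, the price $p_j$ enters $\Gamma(y)$ only through the factor $e^{\lambda p_j}$. Hence, for $p_j\in[0,1]$ and with one-sided derivatives at the endpoints,
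\[
\eta_j:=-\frac{\partial\ln D_j}{\partial p_j}=\frac1{J_j}-\lambda,
\]
where
\[
J_j=\int_0^\infty\frac{\Gamma(p_j+u)}{\Gamma(p_j)}\,du
=\int_0^\infty\exp\Big(-\lambda u-\lambda\sum_{i\ne j}\big[(p_j+u-\hat p_i)^+-(p_j-\hat p_i)^+\big]\Big)du .
\]
Each square bracket is nondecreasing in $p_j-\hat p_i$. So $\eta_j$ is nondecreasing in $p_j$ and nonincreasing in the other prices. Since demand vanishes above price $1$, this proves {\bf A.2} and {\bf A.3}.

Put $t_j=1-p_j$ and $\zeta_j=1+\sigma t_j$. The function $\Gamma\le1$ is nonincreasing and decays at rate $\sigma$ on $[1,\infty)$. Thus $J_j\le t_j+1/\sigma$, which gives
\begin{equation}\label{eq:exb}
D_j\le\zeta_j,\qquad \eta_j\ge\sigma/\zeta_j-\sigma/n .
\end{equation}

\emph{Utility of the SC.} Let $S=\{j:p_j\le1\}$ and $m=|S|$. These are the units that make sales. If $m=0$ then $\Pi(p)\le0$, so assume $m\ge1$. Let $t\in[0,1]$ be the mean of $t_j$ over $S$.

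Suppose all units outside $S$ quoted $1$. By \eqref{eq:exD}, the demands in $S$ would be unchanged and each other unit would sell $e^{-\lambda mt}$. Every customer would then buy. Hence
\[
\sum_{j\in S}D_j=n-(n-m)e^{-\lambda mt}\le m(1+\beta t),\qquad \beta:=\sigma(1-m/n).
\]
By \eqref{eq:exD}, units with lower prices sell more. Chebyshev's sum inequality gives $\sum_Sp_jD_j\le(1-t)\sum_SD_j$, and so
\begin{equation}\label{eq:exPi}
\Pi(p)\le m\big[\varepsilon^2+(\beta-1)t-\beta t^2\big].
\end{equation}
Since $0\le\beta\le1+4\varepsilon$, the bracket is at most $5\varepsilon^2$. If $m\ge4\varepsilon n$, then $\beta\le1$ and the bracket is at most $\varepsilon^2$. In all cases,
\begin{equation}\label{eq:exmax}
\Pi(p)\le\varepsilon^2\max\{m,\ 20\varepsilon n\}\le n\varepsilon^2 .
\end{equation}
When all prices equal $1$, each unit sells $1$ and $\Pi=n\varepsilon^2$. This proves the claims about $U^*$ and the leverage.

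\emph{Every operating out-house unit has $t_j\ge\varepsilon$.} Such a unit has nonnegative utility in equilibrium, so $D_j>0$. With $q=\tau_j(D_j)/D_j$ we have $(p_j-q)D_j\ge O_j$. Suppose $t_j<\varepsilon$. A small price cut respects any ceiling and does not raise the average payment above $q$. The cut is not profitable, so $(p_j-q)\eta_j\le1$, and hence $O_j\eta_j\le D_j$.

Now $\zeta_j<1+\sigma\varepsilon\le2$ and $2/n\le\varepsilon$, so \eqref{eq:exb} gives $\eta_j\ge\sigma(1-\varepsilon)/\zeta_j$. Therefore
\[
1+3\varepsilon-6\varepsilon^2\le(1-\varepsilon^2)\,\sigma\,(1-\varepsilon)\le\zeta_j^2<(1+\sigma\varepsilon)^2\le1+2\varepsilon+10\varepsilon^2 .
\]
This is impossible for $\varepsilon\le1/20$.

\emph{Conclusion.} In equilibrium the coalition earns at most $\Pi(p)$. Suppose $m\ge\max\{2|H|,6\varepsilon n\}$. Then at least half of the units in $S$ are out-house, so $t\ge\varepsilon/2$. Also $\beta-1\le(1+4\varepsilon)(1-6\varepsilon)-1\le-2\varepsilon$. By \eqref{eq:exPi}, $\Pi(p)\le0$. A positive utility therefore requires $m<\max\{2|H|,6\varepsilon n\}$, and \eqref{eq:exmax} gives the stated bound. \eop

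\pf{Theorem~\ref{thm:share}}
(i) Let $p$ be a maximizer of $\Pi$ as in the definition of leverage, and let $A=\{j:N_j>0\}$. Then $N_A\ge U^*$ and $R_A\le LU^*$. By Theorem~\ref{thm:main}, the supplier secures $U^*/(K\sqrt L)$. By \eqref{eq:one}, it secures $U^*/(en)$.

Alternatively, it can take in-house the $\min\{k,|A|\}$ units of $A$ with the largest $N_j$, quote their target prices, and refuse all other units. Their demands do not fall, so it earns at least $kU^*/n$.

(ii) Put $\varepsilon=\max\{2/n,1/\sqrt L\}$. If $\varepsilon\le1/20$, apply Lemma~\ref{lem:ex}. Otherwise the stated bound exceeds $1$, and any market with leverage at most $L$ will do, such as a logit market with small operating costs. \eop

\pf{Theorem~\ref{thm:value}}
(i) Take the equilibrium retail prices as the target $p$. Let $S$ be the set of operating out-house units, and put $Q=\sum_{j\in S}q_jx_j$. Let $A$ be the set of in-house units with $N_j>0$. Then $U\le Q+N_A$.

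Each $j\in S$ is best responding, so $\pi_j(q_j,p)\ge O_j$ and $b_j(q_j,p)=p_j$. Apply Lemma~\ref{lem:impl} with $z=p$ and the same wholesale prices. Since $d_j(q_j)\ge x_j$, this gives $Q\le eU_\emptyset$. By \eqref{eq:one}, $N_A\le keU_\emptyset$. Hence $U\le e(k+1)U_\emptyset$.

For the second bound, if $Q\ge U/4$ then $U\le4eU_\emptyset$. Otherwise $N_A\ge3U/4$, and
\[
\frac{R_A}{N_A}\le1+\frac{(\Lambda-1)U}{N_A}\le\frac{4\Lambda}3 .
\]
Theorem~\ref{thm:main} then gives $U\le\frac43N_A\le(4/3)^{3/2}K\sqrt\Lambda\,U_\emptyset\le2K\sqrt\Lambda\,U_\emptyset$.

(ii) Take $n=k$ with all units in-house, so that $U=U^*$. Put $\varepsilon=\max\{2/k,1/\sqrt\Lambda\}$. If $\varepsilon\le1/20$, the market of Lemma~\ref{lem:ex} has leverage at most $\Lambda$, and
\[
U\ge \frac{U_\emptyset}{20\varepsilon}\ge\frac{\min\{k,\sqrt\Lambda\}}{40}\,U_\emptyset .
\]
Otherwise $\min\{k,\sqrt\Lambda\}<40$, and any market with leverage at most $\Lambda$ will do. \eop

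\pf{Theorem~\ref{thm:e}}
Let $p$ maximize $\Pi$.

(i) Let $S$ be the set of units operating at $p$. For $j\in S$ put $c_j=\sum_{i\in S\setminus\{j\}}\delta_{ji}p_i\ge0$. If $M_j$ quotes $r$ while the others stay at $p$, then $\Pi$ exceeds its value with $M_j$ closed by exactly $(r-c_j)d_j(r)-O_j$. Optimality of $p$ gives $(p_j-c_j)x_j\ge O_j$ and $p_j=b_j(c_j,p)$.

Hence $q_j:=N_j/x_j=p_j-O_j/x_j$ is at least $c_j$. We have $\pi_j(q_j,p)\ge O_j$, and Lemma~\ref{lem:br} gives $b_j(q_j,p)\ge p_j$. Lemma~\ref{lem:impl} with $z=p$ yields $U_\emptyset\ge\sum_{j\in S}q_jx_j/e=U^*/e$.

(ii) Serve exactly the units with $N_j>0$, at $q_j=N_j/x_j$ and with floor $p_j$. Every feasible profile $p'$ is at least $p$, so each served unit covers its operating cost by quoting $p_j$. By log-concavity, its best response is $\max\{p_j,b_j(q_j,p')\}$. This is nondecreasing in $p'$, so an equilibrium exists as in Lemma~\ref{lem:impl}.

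A unit at its floor sells at least $x_j$. A unit above its floor sells at least $x_j/e$, by Lemma~\ref{lem:br}. So every equilibrium gives the supplier at least $U^*/e$.

For sharpness, take $n=1$ and demand $e^{-r}$. Then $U^*=e^{-1}-O_1$. With or without a floor, an operating manufacturer quotes at least $q+1$, so the supplier earns at most $\max_q qe^{-q-1}=e^{-2}$. Let $O_1\to0$. \eop

\end{document}
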